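# A short proof of the Lan–Monteiro complexity bounds for first-order augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the minimization of a smooth convex function over a compact convex set subject to affine equations. Lan and Monteiro bounded the total number of inner iterations that two inexact augmented Lagrangian (AL) procedures need to reach a near primal-dual optimal solution. One procedure works on the given problem and the other on a strongly convex perturbation of it, and each bound requires the corresponding problem to have a Lagrange multiplier. We give a short proof of both bounds, for the same algorithms and parameters. A single midpoint inequality controls the number of multiplier updates, the feasibility of the output and the quality of the warm starts. No property of a dual function is needed, and the only convergence result quoted is the rate of Nesterov's method. The argument also removes the original restriction on the sum of the inner tolerances.

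**Keywords:** augmented Lagrangian method, first-order method, iteration-complexity, convex programming

## 1 Introduction

We study the convex programming problem

$$f^*:=\min\{f(x):\mathcal A(x)=0,\ x\in X\},\tag{1}$$

in which $X\subset\mathbb R^n$ is compact and convex, $f$ is convex with Lipschitz continuous gradient, and $\mathcal A:\mathbb R^n\to\mathbb R^m$ is affine. The AL method of Hestenes [2] and Powell [7] alternates between minimizing an augmented Lagrangian over $X$ and updating a multiplier. When the minimizations are done approximately by Nesterov's method [6], the natural measure of work is the total number of iterations of that method, called inner iterations.

Lan and Monteiro [3] bounded this number for two "guess-and-check" procedures, which need no prior estimate of a Lagrange multiplier. If (1) has a multiplier, the first procedure meets the optimality conditions to accuracy $\epsilon$ in $\mathcal O(\epsilon^{-7/4})$ inner iterations. The second perturbs $f$ by a quadratic term. It needs $\mathcal O(\epsilon^{-1}(\log\epsilon^{-1})^{3/4}\log\log\epsilon^{-1})$ inner iterations, provided that the perturbed problems have multipliers that stay bounded as $\epsilon\to0$. The precise bounds are Theorems 14 and 19 of [3]. Their proofs pass through the value function of (1), the smoothness of the augmented dual function, a convergence theory for steepest descent with relative gradient errors, and a summation result from a companion paper.

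Other analyses have appeared since. Lu and Zhou [5] build on Rockafellar's proximal point interpretation [8]. Liu, Liu and Ma [4, proof of Theorem 3.4] use the smoothness of the augmented dual to bound the sum of the squared constraint residuals when the errors are summable. Burns and Liang [1] place an inexact AL method in the hybrid proximal extragradient framework of Solodov and Svaiter [9] and obtain a near-optimal bound with a fixed penalty. Sujanani, Ghadimi and Wolkowicz [10] reach the optimal order $\mathcal O(\epsilon^{-1})$ by telescoping the distance to a multiplier, using an inner solver that certifies stationarity. The complexity theorems of these papers concern other algorithms or other inner stopping rules. Our aim is not to improve on their rates, but to prove the two theorems of [3], as stated, by an elementary argument.

The argument rests on one observation. Let $\Delta(x,\lambda)$ be the optimality gap of $x$ in the AL subproblem with multiplier $\lambda$ and penalty $\rho$. Evaluating the augmented Lagrangian at the midpoint of $x,y\in X$ gives

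$$\frac\rho4\|\mathcal A(x)-\mathcal A(y)\|^2\le\Delta(x,\lambda)+\Delta(y,\lambda).$$

We take $x$ to be the current iterate and choose $y$ in three ways. An optimal solution gives the bound on the number of multiplier updates. A minimizer of the next subproblem gives the warm-start estimate. The output point gives near feasibility. The rest of the proof consists of a projected gradient step, the substitution of the parameters, and two geometric sums.

The ingredients have precedents. The midpoint inequality is the usual strong convexity argument, and is a two-point relative of [3, Proposition 7]. Telescoping the squared distance to a multiplier is classical. Absorbing the error into the decrease is the mechanism of relative-error proximal methods [9], and [1, Lemma 2.2] uses it to handle absolute errors up to a stopping index. These results and the residual bound of [4] are the closest ones to our Theorem 3(b). The algorithms, the use of warm starts and the plan for counting inner iterations are from [3]. Our contribution is to derive all three estimates directly from the one inequality, which makes both the dual smoothness theory and the proximal framework unnecessary.

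Section 2 recalls the rate of Nesterov's method. Section 3 describes the algorithms and states the results. Section 4 contains the two lemmas behind the proofs, which are given in Section 5. Section 6 closes with some remarks.

### 1.1 Notation and terminology

Norms are Euclidean, logarithms are to base 2, and $\mathcal O(\cdot)$ hides only absolute constants from now on. We write $D_X$ for the diameter of $X$, $\Pi_X$ for the projection onto $X$, and $\mathcal N_X(x):=\{v:\langle v,y-x\rangle\le0\ \ \forall y\in X\}$ for the normal cone. The linear part of $\mathcal A$ is $\mathcal A_0$, its operator norm is $\|\mathcal A\|$, and $L_f$ is a Lipschitz constant of $\nabla f$ on $X$.

## 2 Nesterov's method

Let $\phi$ be convex with $M$-Lipschitz gradient on $X$, and let $\bar x$ minimize $\phi$ over $X$. An iteration of Nesterov's method uses one gradient and two projections onto $X$. We use only the following fact about it.

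**Theorem 1** (Nesterov [6, Theorem 2]). *Started at $z\in X$ with prox-function $\|\cdot-z\|^2/2$, the method produces after $j\ge1$ iterations a point $z_j\in X$ with*

$$\phi(z_j)-\phi(\bar x)\le\frac{2M\|z-\bar x\|^2}{j(j+1)}.\tag{2}$$

**Corollary 2.** *Let $\eta>0$.*

*a) The method attains gap at most $\eta$ within $\lceil D_X\sqrt{2M/\eta}\,\rceil$ iterations.*

*b) If $\phi$ is $\gamma$-strongly convex and the method is restarted every $\kappa:=\lceil\sqrt{8M/\gamma}\,\rceil$ iterations, then $\kappa\lceil\log(2+r/\eta)\rceil$ iterations suffice, where $r:=\min\{\phi(z)-\phi(\bar x),\ \gamma D_X^2/2\}$.*

*Proof.* Part a) is immediate from (2). For b), put $R(y):=\gamma\|y-\bar x\|^2/2$. Strong convexity gives $R(y)\le\phi(y)-\phi(\bar x)$ on $X$, so $R(z)\le r$. By (2), a cycle of $\kappa$ iterations takes $y$ to a point $y'$ with $R(y')\le\phi(y')-\phi(\bar x)\le R(y)/2$. The gap after $j\ge1$ cycles is therefore at most $2^{-j}r$. ∎

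## 3 The algorithms and main results

This section restates the algorithms of [3] in a notation that covers both versions at once. Proofs are postponed to Section 5.

### 3.1 Assumptions and termination criterion

We assume that (1) is feasible, and we exclude the degenerate cases $D_X=0$ and $\|\mathcal A\|=0$. Tolerances $\epsilon_p,\epsilon_d>0$, initial points $\lambda_0\in\mathbb R^m$ and $x_{-1}\in X$, and a center $\hat x\in X$ are fixed throughout.

**Definition 1.** *A pair $(x,\lambda)\in X\times\mathbb R^m$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) if $\|\mathcal A(x)\|\le\epsilon_p$ and $\nabla f(x)+\mathcal A_0^*\lambda$ lies within distance $\epsilon_d$ of $-\mathcal N_X(x)$.*

For $\gamma\ge0$, let $f_\gamma:=f+\frac\gamma2\|\cdot-\hat x\|^2$, and let $f_\gamma^*$ be the optimal value of (1) with $f$ replaced by $f_\gamma$. The Lagrange multipliers of that problem form the closed set

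$$\Lambda_\gamma:=\{\lambda: f_\gamma(x)+\langle\lambda,\mathcal A(x)\rangle\ge f_\gamma^*\ \ \forall x\in X\}.\tag{3}$$

Each result assumes that $\Lambda_\gamma\ne\emptyset$ for the value of $\gamma$ in use, and

$$D:=\operatorname{dist}(\lambda_0,\Lambda_\gamma).$$

In [3] this distance is called $D_\Lambda$ when $\gamma=0$ and $D_\Lambda^\gamma$ otherwise.

Given $\rho>0$, the augmented Lagrangian and its gap are

$$\mathcal L(x,\lambda):=f_\gamma(x)+\langle\lambda,\mathcal A(x)\rangle+\frac\rho2\|\mathcal A(x)\|^2,\qquad \Delta(x,\lambda):=\mathcal L(x,\lambda)-\min_{y\in X}\mathcal L(y,\lambda).\tag{4}$$

The gradient of $\mathcal L(\cdot,\lambda)$ is Lipschitz continuous with constant $M:=L_f+\gamma+\rho\|\mathcal A\|^2$.

### 3.2 The augmented Lagrangian method

The inexact AL (I-AL) method has two versions.

- The *plain* version has $\gamma=0$ and $c=8$. Its inner solver is Nesterov's method.
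- The *modified* version has $\gamma=\epsilon_d/(2D_X)$ and $c=32$. Its inner solver is the restarted method of Corollary 2(b).

**The I-AL method:**

**Input:** a penalty $\rho>0$, an iteration limit $\bar N\in\{1,2,\dots,\infty\}$, and tolerances

$$0<\eta_k\le\rho\epsilon_p^2/128.\tag{5}$$

0) Set $k=0$.

1) Run the inner solver on $\mathcal L(\cdot,\lambda_k)$ from $x_{k-1}$ to obtain $x_k\in X$ with $\Delta(x_k,\lambda_k)\le\eta_k$.

2) If $\|\mathcal A(x_k)\|\le3\epsilon_p/4$, call Postprocessing and stop with **success**.

3) Set $\lambda_{k+1}=\lambda_k+\rho\mathcal A(x_k)$ and increase $k$ by one. If $k=\bar N$, stop with **failure**. Otherwise return to step 1.

**Postprocessing:** Run the inner solver from $x_k$ to obtain $\tilde x\in X$ with

$$\Delta(\tilde x,\lambda_k)\le\zeta:=\min\Big\{\frac{\rho\epsilon_p^2}{128},\frac{\epsilon_d^2}{cM}\Big\},\tag{6}$$

and output

$$x^+:=\Pi_X\big(\tilde x-\nabla_x\mathcal L(\tilde x,\lambda_k)/M\big),\qquad\lambda^+:=\lambda_k+\rho\mathcal A(x^+).\tag{7}$$

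An execution of step 3 is an *outer iteration*. As in [3], each call to the inner solver is charged the iterations it needs to meet its tolerance.

**Theorem 3.** *Consider either version, and assume that $\Lambda_\gamma\neq\emptyset$.*

*a) In case of success, $(x^+,\lambda^+)$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1).*

*b) If $K\ge1$ outer iterations have been performed, then*

$$\sum_{k=0}^{K-1}\|\mathcal A(x_k)\|^2\le\frac{9D^2}{4\rho^2}\qquad\text{and}\qquad K<\frac{4D^2}{\rho^2\epsilon_p^2}.\tag{8}$$

*In particular, the method succeeds whenever $\bar N\ge4D^2/(\rho^2\epsilon_p^2)$.*

Part b) strengthens [3, Theorem 10], which has 16 in place of 4 and requires $\sum_k\eta_k\le\rho\epsilon_p^2/128$ instead of (5).

### 3.3 The guess-and-check procedures

Since $D$ is unknown, the parameters are computed from a guess $t>0$. A *run with guess $t$* is the I-AL method with

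$$\rho=\frac{4t}{s\,\epsilon_p}+\frac{L_f+\gamma}{\|\mathcal A\|^2},\qquad\bar N=\Big\lceil\frac{16t^2}{\rho^2\epsilon_p^2}\Big\rceil,\qquad\eta_k=\eta:=\frac{\rho\epsilon_p^2}{128\bar N},\tag{9}$$

where $s=s(t)>0$ is specified below. The *guess-and-check procedure* performs runs with guesses $t_j=2^jt_0$, $j=0,1,\dots$, each starting from $(x_{-1},\lambda_0)$, and stops at the first success.

Put $P:=D_X\|\mathcal A\|/\epsilon_p$. For the plain version, define

$$s(t):=\Big(\frac{t\|\mathcal A\|}{\epsilon_d}\Big)^{1/4},\qquad w(t):=\max\{32Ps(t)^3,\ s(t)^2\},\tag{10}$$

and let $t_0$ be the solution of $w(t_0)=1+32P$. These are the choices (49), (50) and (53) of [3].

**Theorem 4** ([3, Theorems 13 and 14]). *Consider the plain version, assume that $\Lambda_0\ne\emptyset$, and let*

$$\mathcal I(t):=\left\lceil D_X\left(\frac{\|\mathcal A\|^{7/4}t^{3/4}}{\epsilon_p\epsilon_d^{3/4}}+\frac{\|\mathcal A\|}{\epsilon_p}+\frac{L_f}{\epsilon_d}\right)+\left(\frac{t\|\mathcal A\|}{\epsilon_d}\right)^{1/2}\right\rceil.\tag{11}$$

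*a) A run with guess $t>0$ takes $\mathcal O(\mathcal I(t))$ inner iterations, and it succeeds if $t\ge D/2$.*

*b) The guess-and-check procedure finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) in $\mathcal O(\mathcal I(D))$ inner iterations.*

For the modified version, define

$$\mathcal S_1:=\sqrt{\frac{D_X\|\mathcal A\|^2}{\epsilon_p\epsilon_d}},\qquad\mathcal S_2:=\sqrt{\frac{D_XL_f}{\epsilon_d}}+1,\qquad\mathcal T(t):=\mathcal S_1\sqrt t+\mathcal S_2+\sqrt P+3,\tag{12}$$

and $\ell(t):=\log\mathcal T(t)\ge2$. Take $s(t):=\sqrt{\ell(t)}$, and let $t_0>0$ be any number with

$$0\le\mathcal S_1\sqrt{t_0}-\mathcal S_2\,\ell(t_0)^{1/4}\le1.\tag{13}$$

Such a number exists, because the middle expression is continuous, is negative at $0$ and tends to $+\infty$. These choices include those made in (60)–(64) and (66) of [3].

**Theorem 5** ([3, Theorems 18 and 19]). *Consider the modified version, and assume that $\Lambda_\gamma\ne\emptyset$ for $\gamma=\epsilon_d/(2D_X)$.*

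*a) A run with guess $t>0$ performs at most $2\ell(t)$ outer iterations and*

$$\mathcal O\Big(\big[\mathcal S_1\sqrt t+\mathcal S_2\,\ell(t)^{1/4}\big]\,\ell(t)^{3/4}\,\log\big(2+\ell(t)D/t\big)\Big)\tag{14}$$

*inner iterations. It succeeds if $t\ge D/2$.*

*b) The guess-and-check procedure finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) in*

$$\mathcal O\Big(\mathcal S_1\sqrt D\,\ell(D)^{3/4}\log\ell(D)+\mathcal S_2\,\ell(0)\log\ell(0)\Big)\tag{15}$$

*inner iterations.*

The bounds (11), (14) and (15) are, up to absolute constants, (52), (65) and (67) of [3]. The outer iteration bound (51) of [3] follows from (8) by keeping either summand of $\rho$ in (9). In Theorem 5 the distance $D$ depends on $\epsilon_d$ through $\gamma$, as pointed out in [5].

## 4 Basic tools

Both lemmas of this section hold for all $\gamma\ge0$ and $\rho>0$.

**Lemma 6.** *For all $x,y\in X$ and $\lambda\in\mathbb R^m$,*

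$$\frac\rho4\|\mathcal A(x)-\mathcal A(y)\|^2\le\Delta(x,\lambda)+\Delta(y,\lambda).\tag{16}$$

*Proof.* The function $\mathcal L(\cdot,\lambda)$ is the sum of a convex function and $\frac\rho2\|\mathcal A(\cdot)\|^2$. By the parallelogram law,

$$0\le\Delta\Big(\frac{x+y}2,\lambda\Big)\le\frac{\Delta(x,\lambda)+\Delta(y,\lambda)}2-\frac\rho8\|\mathcal A(x)-\mathcal A(y)\|^2.\qquad∎$$

The second lemma describes the effect of one multiplier update. Its part b) takes the place of [3, Lemma 29].

**Lemma 7.** *Let $x\in X$ satisfy $\Delta(x,\lambda)\le\eta$, and put $a:=\mathcal A(x)$ and $\lambda':=\lambda+\rho a$. Then:*

*a) $\|\lambda'-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-\frac12\rho^2\|a\|^2+4\rho\eta$ for every $\lambda^*\in\Lambda_\gamma$;*

*b) $\Delta(x,\lambda')\le2\eta+\rho\|a\|^2$.*

*Proof.* Since $\mathcal L(x,\lambda)-\mathcal L(y,\lambda)=\Delta(x,\lambda)-\Delta(y,\lambda)$, inequality (16) gives

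$$\mathcal L(x,\lambda)-\mathcal L(y,\lambda)\le2\eta-\frac\rho4\|a-\mathcal A(y)\|^2\qquad\forall y\in X.\tag{17}$$

For a), let $y$ minimize $f_\gamma$ over the feasible set of (1). Then $\mathcal A(y)=0$, and $\mathcal L(y,\lambda)=f_\gamma^*\le f_\gamma(x)+\langle\lambda^*,a\rangle$ by (3). Hence the left side of (17) is at least

$$\langle\lambda-\lambda^*,a\rangle+\frac\rho2\|a\|^2=\frac{\|\lambda'-\lambda^*\|^2-\|\lambda-\lambda^*\|^2}{2\rho},$$

which proves a).

For b), replacing $\lambda$ by $\lambda'$ adds to the left side of (17) the term

$$\rho\langle a,a-\mathcal A(y)\rangle\le\rho\|a\|^2+\frac\rho4\|a-\mathcal A(y)\|^2.$$

Thus $\mathcal L(x,\lambda')-\mathcal L(y,\lambda')\le2\eta+\rho\|a\|^2$ for all $y\in X$. ∎

## 5 Convergence analysis

### 5.1 Analysis of the outer iterations

**Proof of Theorem 3:** a) Let $\phi:=\mathcal L(\cdot,\lambda_k)$ and $u:=x^+-\tilde x$. The optimality condition for the projection in (7) reads

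$$v:=\nabla\phi(\tilde x)+Mu\in-\mathcal N_X(x^+).$$

In particular $\langle v,u\rangle\le0$, so

$$\phi(x^+)\le\phi(\tilde x)+\langle\nabla\phi(\tilde x),u\rangle+\frac M2\|u\|^2\le\phi(\tilde x)-\frac M2\|u\|^2.$$

With (6), this yields $\Delta(x^+,\lambda_k)\le\zeta$ and $M\|u\|\le\sqrt{2M\zeta}$.

By Lemma 6, (5) and (6), we have $\|\mathcal A(x^+)-\mathcal A(x_k)\|^2\le4(\zeta+\eta_k)/\rho\le\epsilon_p^2/16$. The test in step 2 then gives $\|\mathcal A(x^+)\|\le\epsilon_p$. Moreover, $\nabla f(x^+)+\mathcal A_0^*\lambda^+=\nabla\phi(x^+)-\gamma(x^+-\hat x)$, and the distance from this vector to $v$ is at most

$$2M\|u\|+\gamma D_X\le\epsilon_d\sqrt{8/c}+\gamma D_X.$$

The right side equals $\epsilon_d$ in both versions.

b) Write $a_k:=\mathcal A(x_k)$. For $k<K$ we have $\|a_k\|>3\epsilon_p/4$, so (5) gives $4\rho\eta_k\le\rho^2\|a_k\|^2/18$. Lemma 7(a), with $\lambda^*$ the point of $\Lambda_\gamma$ nearest to $\lambda_0$, now gives

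$$\frac49\rho^2\|a_k\|^2\le\|\lambda_k-\lambda^*\|^2-\|\lambda_{k+1}-\lambda^*\|^2.$$

Summing over $k<K$ proves the first inequality in (8). The second follows because each $\|a_k\|^2$ exceeds $9\epsilon_p^2/16$. A failure requires $K=\bar N$, which proves the last claim. ∎

We record what the parameters (9) imply in both versions. Since $\rho\epsilon_p\ge4t/s$ and $\rho\|\mathcal A\|^2\ge L_f+\gamma$,

$$\bar N\le\lceil s^2\rceil,\qquad\gamma\le\rho\|\mathcal A\|^2,\qquad M=2(L_f+\gamma)+\frac{4t\|\mathcal A\|^2}{s\,\epsilon_p}\le2\rho\|\mathcal A\|^2.\tag{18}$$

By Theorem 3, a run with $t\ge D/2$ succeeds. So the guess-and-check procedure terminates with an $(\epsilon_p,\epsilon_d)$-primal-dual solution, and

$$\text{a guess } t_j \text{ with } j\ge1 \text{ is tried only if } t_j<D.\tag{19}$$

It remains to count the inner iterations.

### 5.2 Analysis of the plain version

**Proof of Theorem 4:** a) In the notation of (10), $\mathcal I(t)=\lceil Ps^3+P+D_XL_f/\epsilon_d+s^2\rceil$. By (9) and (18), $D_X\sqrt{2M/\eta}\le23P\sqrt{\bar N}$. Corollary 2(a) therefore bounds the cost of all executions of step 1 by

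$$\bar N\big(23P\sqrt{\bar N}+1\big)=\mathcal O(Ps^3+P+s^2+1).$$

By (6) and (18), Postprocessing costs at most $1+\max\{23P,\ 4D_XM/\epsilon_d\}$, and

$$D_XM/\epsilon_d=2D_XL_f/\epsilon_d+4Ps^3.$$

Adding the two costs proves a).

b) Since $w(t_0)=1+32P$, these estimates show that a run with $t\ge t_0$ costs $\mathcal O(w(t))$, plus $\mathcal O(D_XL_f/\epsilon_d)$ if it succeeds. Only the last run succeeds, and $w(2t)\ge\sqrt2\,w(t)$. If $t_J$ is the last guess, the total is thus $\mathcal O(w(t_J)+D_XL_f/\epsilon_d)$. By (19), $w(t_J)\le\max\{1+32P,\ w(D)\}$, so the total is $\mathcal O(\mathcal I(D))$. ∎

### 5.3 Analysis of the modified version

**Proof of Theorem 5:** a) Write $\ell=\ell(t)$ and $\mathcal T=\mathcal T(t)$. By (18) and $\gamma=\epsilon_d/(2D_X)$, we have $\bar N\le2\ell$ and

$$\frac M\gamma=2+\frac{4D_XL_f}{\epsilon_d}+\frac{8\mathcal S_1^2t}{\sqrt\ell}\le4\mathcal S_2^2+\frac{8\mathcal S_1^2t}{\sqrt\ell}\le8\mathcal T^2.$$

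Hence the restart period is $\kappa=\mathcal O(\mathcal S_1\sqrt t\,\ell^{-1/4}+\mathcal S_2)$. We apply Corollary 2(b) to each call of the inner solver.

For the call with $k=0$ and for Postprocessing, we use $r\le\gamma D_X^2/2$. By (6), (9) and (18),

$$r/\eta\le64\bar NP^2,\qquad r/\zeta\le\max\{64P^2,\ 4M/\gamma\}.$$

Both ratios are at most $128\,\mathcal T^5$, since $P\le\mathcal T^2$ and $\bar N\le2\mathcal T$. These two calls therefore cost $\mathcal O(\kappa\ell)$.

For a call in step 1 with $k\ge1$, we use $r\le\Delta(x_{k-1},\lambda_k)$. Lemma 7(b), (8) and $\rho^2\epsilon_p^2\ge16t^2/\ell$ give

$$\frac r\eta\le2+\frac{\rho\|\mathcal A(x_{k-1})\|^2}{\eta}\le2+\frac{288\bar ND^2}{\rho^2\epsilon_p^2}\le2+36\Big(\frac{\ell D}t\Big)^2.$$

There are fewer than $2\ell$ such calls. The whole run thus costs $\mathcal O(\kappa\ell\log(2+\ell D/t))$, which is (14).

b) Suppose first that $t_0\ge D$, so that there is a single run. Put $\ell_0:=\ell(t_0)$. By (13), $\mathcal S_1\sqrt{t_0}\le2\mathcal S_2\ell_0^{1/4}$, so (14) is $\mathcal O(\mathcal S_2\ell_0\log\ell_0)$. The same inequality gives

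$$\mathcal T(t_0)\le\mathcal T(0)+2\mathcal S_2\ell_0^{1/4}\le3\,\mathcal T(0)\,\mathcal T(t_0)^{1/4}.$$

Taking logarithms shows that $\ell_0\le3\ell(0)$. The cost is therefore of the order of the second term of (15).

Suppose now that $t_0<D$. By (19), every guess satisfies $t_j<D$. Since $\ell(2t)\le\ell(t)+1\le4\ell(t)$, doubling $t$ multiplies $\ell(t)^{1/4}$ by at most $\sqrt2$. The lower bound in (13) thus propagates to $\mathcal S_2\ell(t_j)^{1/4}\le\mathcal S_1\sqrt{t_j}$ for all $j$. Put $\ell_*:=\ell(D)\ge\ell(t_j)$. For $q\ge1$,

$$\log(2+\ell_*q)\le1+\log\ell_*+\log q=\mathcal O(q^{1/4}\log\ell_*).$$

Taking $q=D/t_j$ in (14), we find that run $j$ costs

$$\mathcal O\big(\mathcal S_1(Dt_j)^{1/4}\,\ell_*^{3/4}\log\ell_*\big).$$

The guesses double and stay below $D$, so $\sum_jt_j^{1/4}=\mathcal O(D^{1/4})$. The total is of the order of the first term of (15). ∎

## 6 Concluding remarks

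The division by $\bar N$ in the tolerance (9) was made in [3] to control $\sum_k\eta_k$. Theorem 3 shows that it is unnecessary, and omitting it removes the iterated logarithms from (15).

To see this, run the modified version with $\eta=\rho\epsilon_p^2/128$ and all other parameters unchanged. Theorem 3 still applies, as do the estimates for the first call and for Postprocessing. By Lemma 7(b), a call with $k\ge1$ has $r/\eta\le2+b_k$, where $b_k:=128\|\mathcal A(x_{k-1})\|^2/\epsilon_p^2$. By (8), $\sum_kb_k\le18\ell D^2/t^2$. There are fewer than $\lceil\ell\rceil$ such calls. Padding the $b_k$ with zeros and using the concavity of the logarithm, we obtain

$$\sum_k\log(4+b_k)\le\lceil\ell\rceil\log\big(4+18D^2/t^2\big).$$

Hence (14) holds with $\log(2+D/t)$ as its last factor. Under the assumptions of Theorem 5, the proof of part b) then gives the bound

$$\mathcal O\big(\mathcal S_1\sqrt D\,\ell(D)^{3/4}+\mathcal S_2\,\ell(0)\big)$$

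for the guess-and-check procedure with this larger tolerance.
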